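\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the convergence rate for solving a linear equation by quantum annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{quote}
\noindent{\sc Abstract.} Shalgin and Tikhomirov estimated the rate at which iterative refinement on a quantum annealer solves the equation $ax=b$. We observe that, when the output of the annealer is normally distributed, the binary exponent of the residual is exactly a random walk. One application of the law of large numbers then proves all three assertions of their theorem. It also gives the exact rate, which their bounds determine up to a factor of two. Their theorem on general output distributions is proved as well, with no variance assumption.

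\noindent{\bf Keywords:} quantum annealing, linear equation, iterative refinement, random walk, rate of convergence.
\end{quote}
}

\section{Introduction}

Quantum annealing \cite{KN} is a method of minimizing a quadratic function of binary variables. A physical annealer does not always find the minimum, and its answer is commonly modelled as a sample from a Boltzmann distribution. A linear equation can be given to such a device by writing the unknown in binary and minimizing the squared residual.

Borle and Lomonaco \cite{BL} analysed this approach for least squares problems. Rogers and Singleton \cite{RS} applied it to division and matrix inversion, and improved the accuracy by iteration: the residual is rescaled, the annealer computes a correction, and the step is repeated. Convergence of such iterations under Boltzmann noise was established by Shalgin and Tikhomirov \cite{ST} for the equation
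\[
    ax=b.
\]

Theorem 1 of \cite{ST} concerns normally distributed output with accuracy parameter $\beta$. It says that $s^n|x_n-b/a|$ tends to zero for $1\leqslant s<\beta e^{\gamma/2}$ and to infinity for $s>2\beta e^{\gamma/2}$, and that the iterates $x_n$ diverge for small $\beta$. Here $\gamma$ is Euler's constant. The proof bounds the error from above and from below by two different random products. A lemma on products of independent variables, whose logarithms have bounded variances, is then applied to each of the three assertions in turn. Theorem 2 of \cite{ST} gives a one-sided estimate for general output distributions. We know of no other proofs of these results.

In this note we follow the binary exponent of the residual instead of the error. The algorithm rescales by powers of two, and rounding to a power of two commutes with such rescaling. Hence the exponent satisfies an exact recursion with independent identically distributed increments. This identity replaces the two product estimates, the lemma and the three separate arguments. It also closes the gap between the two bounds. For Theorem 2 we keep the one-step inequality of \cite{ST} and only shorten the deduction from it.

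The model, the algorithms and the use of the Gaussian logarithmic mean are due to \cite{ST}. Deciding the stability of a multiplicative recursion by the mean of a logarithm is a classical idea; see, for example, Nelson \cite{Nelson} on GARCH models. Our contribution is the identity \eqref{walk} and its consequences. No result of \cite{ST} is used in the proofs.

Section \ref{prelim} describes the iteration and states the two standard facts that we need. Section \ref{normal} treats the normal model, and Section \ref{general} treats general output distributions.

\section{Preliminary constructions}\label{prelim}

\begin{definition}
The binary exponent of a real number $t\neq0$ is
\[
    \ell(t)=\lfloor-\log_2|t|\rfloor .
\]
Equivalently, it is the unique integer $l$ with $2^{l}|t|\in(1/2,1]$.
\end{definition}

An integer can be taken out of the integer part, so
\begin{equation}\label{shift}
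    \ell(\pm2^{-j}t)=j+\ell(t),\qquad j\in\mathbb{Z}.
\end{equation}

The iteration of \cite{ST} starts from $x_0=0$ and $l_0=0$. Write $\rho_n=b-ax_n$ for the residual, and put $l_n=\ell(\rho_n)$ for $n\geqslant1$. At step $n$ the annealer returns an approximate solution $\widetilde\Delta_n$ of the equation $a\widetilde\Delta=2^{l_n}\rho_n$, and
\begin{equation}\label{iteration}
    x_{n+1}=x_n+2^{-l_n}\widetilde\Delta_n .
\end{equation}

The first fact is Kolmogorov's strong law of large numbers \cite[Theorem 2.4.1]{Durrett}: if $X_1,X_2,\ldots$ are independent, identically distributed and integrable, then
\begin{equation}\label{lln}
    \frac{X_1+\dots+X_n}{n}\to\E X_1\quad\text{almost surely.}
\end{equation}
This remains true for variables in $[-\infty,\infty)$ with $\E X_1=-\infty$: apply it to $\max(X_i,-K)$ and let $K\to\infty$.

The second fact is that, for $\xi\sim\mathcal N(0,1)$, the variable $\ln|\xi|$ is integrable and
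\begin{equation}\label{logmean}
    \E\ln|\xi|=-\tfrac12(\gamma+\ln2).
\end{equation}
Indeed, $\xi^2/2$ has density $t^{-1/2}e^{-t}/\Gamma(1/2)$ on $(0,\infty)$. The mean of its logarithm is therefore $\Gamma'(1/2)/\Gamma(1/2)=-\gamma-2\ln2$ \cite[6.3.3]{AS}.

\section{Refinement of the solution}

\subsection{Refinement with normally distributed output}\label{normal}

In the normal model, the answer of the annealer is the exact solution plus an independent error with distribution $\mathcal N\bigl(0,\frac1{2a^2\beta^2}\bigr)$. Thus
\[
    \widetilde\Delta_n=\frac{2^{l_n}\rho_n}{a}+\frac{\xi_n}{\sqrt2\,a\beta},
\]
where the $\xi_n$ are independent standard normal variables. Substitution into \eqref{iteration} gives the sequence in the following theorem. Assertions 1)--3) are Theorem 1 of \cite{ST}.

\begin{theorem}\label{T1}
Let $a,b\in\mathbb R$, $a\neq0$, $\beta>0$, and let $\xi_0,\xi_1,\ldots$ be independent $\mathcal N(0,1)$ variables. Put $x_0=l_0=0$ and
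\[
    x_{n+1}=\frac ba+\frac{\xi_n}{2^{l_n}\sqrt2\,a\beta},\qquad
    l_{n+1}=\ell(b-ax_{n+1}),\qquad n\geqslant0.
\]
Let $m=\E\,\ell\bigl(\xi_0/(\sqrt2\beta)\bigr)$ and $S=2^m$. Then
\begin{equation}\label{rate}
    \beta e^{\gamma/2}<S\leqslant2\beta e^{\gamma/2}
    \qquad\text{and}\qquad
    \Bigl|x_n-\frac ba\Bigr|^{1/n}\to\frac1S\quad\text{almost surely.}
\end{equation}
In particular, almost surely,
\begin{enumerate}
    \item[1)] $s^n(x_n-b/a)\to0$ if $1\leqslant s<\beta e^{\gamma/2}$;
    \item[2)] $s^n|x_n-b/a|\to\infty$ if $s>2\beta e^{\gamma/2}$;
    \item[3)] $|x_n|\to\infty$ if $\beta<\frac12e^{-\gamma/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The rate is explicit. The inequality $\ell\bigl(\xi_0/(\sqrt2\beta)\bigr)\geqslant j$ means that $|\xi_0|\leqslant2^{-j}\sqrt2\beta$, which has probability $\erf(2^{-j}\beta)$. Summing the tails gives
\[
    m=\sum_{j\geqslant1}\erf(2^{-j}\beta)-\sum_{j\geqslant0}\bigl(1-\erf(2^{j}\beta)\bigr).
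\]
This function of $\beta$ is continuous and strictly increasing, and it changes sign by \eqref{rate}. So it has a unique zero $\beta_*$. The iteration converges for $\beta>\beta_*$ and diverges for $\beta<\beta_*$. Numerically $\beta_*\approx0.53$, while assertions 1) and 3) leave open the range from about $0.37$ to $0.75$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $w_n=\xi_n/(\sqrt2\beta)$. Almost surely all $w_n$ are nonzero. We have $b-ax_{n+1}=-2^{-l_n}w_n$, so \eqref{shift} gives
\begin{equation}\label{walk}
    l_{n+1}=l_n+\ell(w_n).
\end{equation}
Thus $l_n$ is a random walk. Its step is the integer part of $-\log_2|w_n|$, a variable whose mean is $\log_2(2\beta e^{\gamma/2})$ by \eqref{logmean}. Taking the integer part subtracts a number in $[0,1)$. Hence the step is integrable, and its mean $m$ satisfies the bounds on $S=2^m$ in \eqref{rate}.

By \eqref{lln}, $l_n/n\to m$ almost surely. For $n\geqslant1$ the error $|x_n-b/a|$ equals $2^{-l_n}/|a|$ times a factor in $(1/2,1]$, so its $n$-th root tends to $2^{-m}$. This proves \eqref{rate}.

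Consequently $s^n|x_n-b/a|$ tends to zero for $0<s<S$ and to infinity for $s>S$. This gives 1) and 2), and 3) is the case $s=1$ of 2).
\end{proof}

\begin{remark}
Given \eqref{walk}, even the law of large numbers can be replaced by a geometric series, using the usual exponential moment method. Let $s>0$, $s\neq S$, and put $\varphi(t)=\E\bigl(s2^{-\ell(w_0)}\bigr)^t$. This function is finite for $|t|<1$, because $|w_0|\leqslant2^{-\ell(w_0)}<2|w_0|$. It is therefore differentiable at zero, with $\varphi(0)=1$ and $\varphi'(0)=\ln(s/S)$. So $\varphi(t)<1$ for some $t$ of the same sign as $S-s$, and
\[
    \E\sum_{n\geqslant0}\bigl(s^n2^{-l_n}\bigr)^t=\sum_{n\geqslant0}\varphi(t)^n<\infty .
\]
The terms on the left tend to zero almost surely. Hence $s^n2^{-l_n}$ tends to zero if $s<S$ and to infinity if $s>S$, which again gives 1)--3).
\end{remark}

\subsection{Refinement with a general output distribution}\label{general}

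Now let $1/2\leqslant a<1$, $b\neq0$, $\beta>0$, and let $\eta_0,\eta_1,\ldots$ be independent and uniformly distributed on $[0,1]$. An algorithm is specified by a real measurable function $q(u,c)=q(u,c,a,\beta)$. The corrections in \eqref{iteration} are $\widetilde\Delta_0=q(\eta_0,1/b)$ and, for $n\geqslant1$,
\[
    \widetilde\Delta_n=\sign(\rho_n)\,q(\eta_n,c_n),\qquad
    c_n=\frac1{2^{l_n}|\rho_n|}\in[1,2).
\]
If some $\rho_n$ vanishes, the solution has been found and the sequence stays constant. This scheme includes the truncated normal and Boltzmann models of \cite{ST}.

Since $2^{-l_n}\sign(\rho_n)=c_n\rho_n$, formula \eqref{iteration} becomes
\begin{equation}\label{residual}
    \rho_{n+1}=\rho_n\bigl(1-ac_nq(\eta_n,c_n)\bigr),\qquad n\geqslant1.
\end{equation}
With $G_n=-\rho_n/a$, this is the recursion that defines the sequence $x_n=b/a+G_n$ in \cite{ST}. The next statement is Theorem 2 of that paper.

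\begin{theorem}\label{T2}
Put
\[
    r(u)=\sup_{c\in[1,2]}|1-acq(u,c)|,\qquad
    E=\int_0^1\ln r(u)\,du,
\]
and suppose that the integral exists, the value $-\infty$ being allowed. Then, almost surely,
\begin{enumerate}
    \item[1)] $x_n\to b/a$ if $E<0$;
    \item[2)] $s^n(x_n-b/a)\to0$ if $s>0$ and $\ln s+E<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion 1) is the case $s=1$ of 2). For 2), choose $\lambda$ with $e^{E}<\lambda<1/s$. By \eqref{residual} and by \eqref{lln} for $X_i=\ln r(\eta_i)$, almost surely
\[
    |\rho_{n+1}|\leqslant|\rho_1|\,r(\eta_1)\cdots r(\eta_n)\leqslant|\rho_1|\lambda^n
\]
for all large $n$. Since $s\lambda<1$, we get $s^n\rho_n\to0$.
\end{proof}

\begin{remark}
The first inequality in this proof is the one used in \cite{ST}. The lemma applied to it there requires $\ln r(\eta_0)$ to have finite variance, which is not needed here. The law \eqref{lln} itself cannot be avoided in this generality. For an arbitrary integrable $f$ on $[0,1]$, take $q(u,c)=(1-e^{f(u)})/(ac)$. Then $r=e^f$ and $\rho_n=b\exp\bigl(f(\eta_0)+\dots+f(\eta_{n-1})\bigr)$, so assertion 2) for $f$ and $-f$ gives back \eqref{lln} for the variables $f(\eta_i)$.
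\end{remark}

\section{Conclusions}

In the normal model, the binary exponent of the residual is a random walk. The convergence, the limit on its speed and the divergence proved by Shalgin and Tikhomirov all follow from the drift $m$ of this walk. The drift also gives the exact rate $2^{-m}$ and the accuracy $\beta_*$ that separates convergence from divergence. For general output distributions, their estimate follows from the residual recursion and one application of the law of large numbers.

\end{document}
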